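# SETTLING TIME OF BOUNDARY UPDATES IN TOTAL VARIATION CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Total variation (TV) clustering on a dynamic graph can be made cheap by relabeling only a band around the current cluster boundary. We ask how many such updates are needed to come to rest once the graph stops changing. We treat two clusters, where each update is an exact minimum cut. For square images with $N$ pixels, Gaussian kernel weights, and $O(N)$ gray levels, the worst case is $2^{\Theta(N/\rho^2)}$ for every band width $\rho$ up to a constant fraction of the side length. Predicting the final label of a pixel is PSPACE-hard. On general graphs with independent weights in $[0,1]$ of bounded density, the worst initial labeling needs $2^{O(\sqrt N)}$ updates in expectation. For $\rho=1$, this order is attained on sparse graphs with i.i.d. uniform weights on $[2/3,1]$. In contrast, letting one cluster first only shrink and then only grow reaches a resting point, possibly a different one, within $2N$ updates on every graph.

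## 1. INTRODUCTION

Clusters in an evolving graph mostly change near their boundaries. Berger, Dittrich, and Matz [1] exploit this by keeping the labels of interior nodes and relabeling the others through semi-supervised TV minimization. Errors are left for later updates to remove. In their video experiment, a spurious tail attaches to a ball in frame 11 and is gone in frame 22. This raises the question studied here: *if the scene stops moving, for how many frames can the clustering continue to move?*

Essentially the same iteration is known in image segmentation as graph cuts based active contours [2], and cuts restricted to a band also appear in [3]. Convergence is shown in [2], but we know of no nontrivial estimate of the number of iterations. Exponential running times or PSPACE-hardness have been established for single-variable moves in maximum cut [4] and in constraint problems of bounded pathwidth [5], and for majority networks [6]. Our setting looks more favorable. All edges are attractive, a short route to a resting point always exists, and each update picks the best of exponentially many relabelings.

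We show that the iteration can nevertheless be slow, and we determine its dependence on the band width up to a constant in the exponent. The cause is the band itself. An edge of negligible weight cannot pull a heavy node into another cluster, but it can decide whether that node counts as a boundary node. Light parts of the graph can therefore schedule the moves of heavy parts.

We also determine the effect of random weights. The general smoothed bounds of [7] rest on a union bound over the possible moves, of which there are exponentially many here. Michel and Scott [8] found runs of length $2^{\Omega(\sqrt N)}$ for three-node moves in maximum cut with random weights. Their runs start from a random cut but need adversarial moves, and the greedy rule avoids them. Ours start from an adversarial labeling, and every move is the unique optimal one.

## 2. BOUNDARY UPDATES ON A STILL GRAPH

### Problem formulation

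Consider a fixed undirected graph with $N$ nodes, $m$ edges, and positive weights $W_{ij}$. A labeling $\mathbf x\in\{0,1\}^N$ has the cost

$$\operatorname{cut}(\mathbf x)=\sum_{\text{edges }ij}W_{ij}\,|x_i-x_j|.$$

Fix an integer band width $\rho\ge1$. A node is *free* if some node with the other label lies within graph distance $\rho$, and *frozen* otherwise. An *update* replaces $\mathbf x$ by a labeling of minimum cut among those that agree with $\mathbf x$ on the frozen nodes. If $\mathbf x$ is itself such a minimizer, it is *at rest*. The *settling time* $T$ is the number of updates before the run is at rest. Each of these updates strictly lowers the cut.

For $\rho=1$, this is Algorithm 1 of [1] on a constant graph, with two clusters and the boundary selection $\delta=0$ used in the experiment there. Indeed, for two clusters the TV of a relaxed labeling $\mathbf u\in[0,1]^N$ is proportional to $\int_0^1\operatorname{cut}(\mathbf 1_{\mathbf u>s})\,ds$. The level sets of a TV minimizer are thus minimum cuts. If the minimum cut is unique, the TV minimizer is unique and binary. This will be the case in all our lower bounds, so rounding plays no role.

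### Still images

We use the image model and parameters of [1]. Each pixel is joined to its eight neighbors, with

$$W_{ij}=e^{-\|\mathbf p_i-\mathbf p_j\|^2/50}\,g(I_i-I_j),\qquad g(z)=e^{-z^2/2450},$$

where $\mathbf p_i$ is the position and $I_i$ the gray value of pixel $i$.

**Theorem 1.** *There are constants $c,C>0$ such that the following holds for $\rho\ge1$, $n\ge C\rho$, and $N=n^2$.*

*(a) Every run on an $n\times n$ image has $T<2\cdot3^{\lceil n/(\rho+1)\rceil^2}$.*

*(b) Some $n\times n$ image with integer gray values in $[0,CN]$ has an initial labeling with $T\ge2^{cN/\rho^2}$. All minimizers in this run are unique.*

*(c) For each fixed $\rho$, it is PSPACE-hard to decide the final label of a given pixel from an image with integer gray values and an initial labeling, even if all minimizers in the run are unique.*

Hence the worst-case settling time is polynomial in $N$ exactly when $\rho=\Omega(n/\sqrt{\log n})$. Such a band is almost as wide as the image.

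### Random weights

The images of Theorem 1 have weights of very different magnitudes. On general graphs, neither a narrow range of weights nor noise restores a polynomial bound. Let $T^*$ be the maximum of $T$ over all initial labelings, taken after the weights have been drawn.

**Theorem 2.** *(a) Let a graph with $m\ge1$ edges have independent weights in $[0,1]$ with densities at most $\phi$. Then, for every $\rho$,*

$$\mathbb E\,T^*\le3\phi m^2\,16^{\lceil\sqrt N\rceil}.$$

*(b) Let $\rho=1$. There is a constant $c>0$ such that, for all large $N$, some graph with $N$ nodes and $O(N)$ edges has the following property. If its weights are i.i.d. uniform on $[2/3,1]$, then $T^*\ge2^{c\sqrt N}$ with probability at least $1-2^{-c\sqrt N}$.*

With equal weights we always have $T\le m$. On the graphs of part (b), it is therefore the noise that makes the algorithm slow.

### One-sided updates

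The delay disappears if the two directions of motion are separated. We identify a labeling with its set $S$ of nodes labeled 1 and write $U(S)$ for its free nodes.

> **Algorithm 1** Shrink, then grow
>
> **Input:** $\mathbf W$, $\rho$, $S$
>
> 1: While this strictly lowers the cut, replace $S$ by a best $R$ with $S\setminus U(S)\subseteq R\subseteq S$.
>
> 2: While this strictly lowers the cut, replace $S$ by a best $R$ with $S\subseteq R\subseteq S\cup U(S)$.
>
> **Output:** $S$

Each replacement is a TV problem on one half of the current band.

**Theorem 3.** *On every graph and for every $\rho$, Algorithm 1 makes at most $2N$ replacements. Its output is at rest for the two-sided update.*

The output need not be the resting point that the two-sided update would have reached. Proofs of the three theorems are given in the Appendix.

## 3. LATCH CIRCUITS

Both lower bounds make the updates simulate a circuit. A *latch circuit* has elements $1,\dots,M$ with values $y_i\in\{0,1\}$. Element $i$ has a list $\mathrm{In}(i)$ of three *inputs*, which are earlier elements and need not be distinct. An element is either a *gate* or a *latch*. A latch $i$ also has a *key* $\kappa(i)\ne i$, which may be a later element. It is *closed* if $y_{\kappa(i)}=y_i$.

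One step first determines the closed latches and then visits the elements in order. A closed latch keeps its value. Every other element takes the majority of the new values of its inputs. We also allow *constants*. A constant is a latch without inputs whose key is a gate that copies it, so it is always closed. Initially, every gate equals the majority of its inputs.

The latch is a form of Muller's C-element [9]. The counter below is the reflected Gray code, and the two-rail encoding of negation is standard.

**Lemma 1.** *(a) For every $\ell$ there is a latch circuit whose state changes in $2^\ell-1$ consecutive steps. It is a chain of $\ell$ modules of bounded size, each connected only to its neighbors in the chain.*

*(b) Deciding the final value of an element of a latch circuit is PSPACE-hard.*

*Proof.* Represent each Boolean signal by two elements with complementary values. Negation exchanges the two, and AND and OR are majorities with one constant input. Two latches with complementary values, inputs, and keys remain complementary. We can therefore realize bits $q_1,q_2,\dots$ obeying

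$$q_j^{t+1}=\begin{cases}q_j^t,&\text{if }k_j(\mathbf q^t)=q_j^t,\\ d_j(q_1^{t+1},\dots,q_{j-1}^{t+1}),&\text{otherwise,}\end{cases}$$

for arbitrary Boolean circuits $k_j$ and $d_j$, with linear overhead. The gates for the *drive* $d_j$ precede the latches for $q_j$, and the gates for the keys come last.

(a) Put $b_0=0$ and $b_j=q_1\oplus\dots\oplus q_j$. Read $b_1\dots b_\ell$ as a binary number, initially zero, with $b_\ell$ least significant. Let $e_j=b_{j+1}\wedge\dots\wedge b_\ell$, with $e_\ell=1$, and set

$$d_j=\neg b_{j-1},\qquad k_j=q_j\oplus(\neg b_j\wedge e_j).$$

Unless $b_1=\dots=b_\ell=1$, exactly one bit is not closed, namely the last $j$ with $b_j=0$. It satisfies $q_j=b_{j-1}=\neg d_j$ and therefore flips. This flips $b_j,\dots,b_\ell$ and increases the number by one. Module $j$ needs only $b_{j-1}$ and $e_j$ from its neighbors.

(b) Let $\Phi$ be the transition function of a halting polynomial-space machine on $s$-bit configurations, with halting configurations fixed. Take the counter with $\ell=s+3$ and append two $s$-bit registers $\mathbf u,\mathbf z$, where $\mathbf z$ holds the initial configuration. All their bits have the drive $b_\ell$. The keys of $(\mathbf u,\mathbf z)$ are $(\Phi(\mathbf z),\mathbf z)$ if $b_{\ell-1}=0$, and $(\mathbf u,\mathbf u)$ otherwise.

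If a key is constant for two steps while the drive takes both values, the bit ends up equal to its key. Every four steps therefore perform $\mathbf u\leftarrow\Phi(\mathbf z)$ and then $\mathbf z\leftarrow\mathbf u$. The machine halts within $2^s$ rounds, before the counter stops, and both registers stay closed afterwards. A bit of $\mathbf z$ then indicates acceptance. ∎

A step of the circuit is a constrained minimization.

**Lemma 2.** *Let $w_1,\dots,w_M>0$ satisfy $w_{i+1}\le w_i/16$, and let*

$$F(\mathbf y)=\sum_{i=1}^M w_i\sum_{j\in\mathrm{In}(i)}|y_i-y_j|+R(\mathbf y),\qquad 0\le R\le w_M/2. \tag{1}$$

*Among the vectors that agree with $\mathbf y^t$ on its closed latches, the next state $\mathbf y^{t+1}$ minimizes $F$. Every other such vector is worse by at least $w_M/4$.*

*Proof.* Let $i$ be the first position at which a competitor differs from $\mathbf y^{t+1}$. Then $i$ is not a closed latch, and the terms before $i$ coincide. The competitor disagrees with the majority of the inputs of $i$, so its $i$th term is larger by at least $w_i$. It saves at most $3w_i/15$ on the later terms and at most $w_M/2$ on $R$. ∎

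## 4. CONCLUSIONS

For two clusters, exact boundary updates on a still image can run for $2^{\Theta(N/\rho^2)}$ frames. On general graphs with $\rho=1$, random weights of bounded density reduce the worst case only to $2^{\Theta(\sqrt N)}$. Separating shrinking from growing gives a linear bound. Our random-weight construction has nodes of large degree, and we leave open whether random weights give a polynomial bound on the pixel grid. We also do not know an analogue of Theorem 3 for three or more clusters.

## Appendix A: Proof of Theorem 1

**Upper bound.** Tile the image by $P=\lceil n/(\rho+1)\rceil^2$ rectangles with at most $\rho+1$ pixels per side. The *type* of a labeling records whether each rectangle is all 0, all 1, or mixed.

Suppose that $\mathbf x^s$ and $\mathbf x^t$ have the same type, where $s<t\le T$. They differ only in mixed rectangles, all of whose pixels are free in $\mathbf x^s$. Thus $\mathbf x^t$ competes in the update of $\mathbf x^s$, and $\operatorname{cut}(\mathbf x^{s+1})\le\operatorname{cut}(\mathbf x^t)$. Since the cut strictly decreases, $t=s+1$. Each type occurs at most twice, so $T+1\le2\cdot3^P$. This proves (a).

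**Drawing a circuit.** We draw each element as a tree in the square lattice. Different trees meet only at lattice points of two kinds. At a *crossing*, two trees pass straight through. At a *contact*, one tree passes straight through and another ends on it.

For every entry $j$ of $\mathrm{In}(i)$, tree $j$ ends on tree $i$ in an *input contact of $i$*. For every latch $i$, tree $\kappa(i)$ ends on tree $i$ in a *key contact*. There are no other contacts.

Every circuit has a drawing of side $O(M)$, with one row per element and one column per contact. The counter has a drawing of side $O(\sqrt\ell)$: each module fits in a tile of bounded size, and the tiles follow a snake-shaped path through a square.

**Labels.** First let $\rho=1$. Place the lattice lines 20 pixels apart, with the drawing away from the image border. Label the cells between the lines 0 and 1 in a checkerboard pattern, and add every unused line pixel to an adjacent cell. These pixels form the *background*.

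The pixels of tree $i$ form *body* $i$ and carry the label $y_i$. A contact point belongs to the passing tree. At crossings and key contacts we modify the pattern as in Fig. 1, rotated as needed.

```
    crossing            key contact

  A A v B B B           A A v B B
  A A v h h B           A L v L B
  h h h v A h           h h h h h
  B B B v A A           B B * A A
  B B v A A A           B B * A A
```

*Fig. 1: The symbols `h` and `v` denote two bodies, `A` and `B` the two background labels, and `*` background of either label. At a key contact, `h` is the latch, `v` is its key, and the two pixels `L` belong to the latch.*

Every body pixel not marked `L` touches background of both labels and is therefore always free. Away from the modifications this holds because each line separates cells with different labels. At the modifications it can be read off Fig. 1.

The left pixel `L` touches only its own body, the key, and background `A`. It is frozen exactly when latch and key both have label `A`. The same holds for the right pixel `L` and label `B`. Consequently,

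$$\text{body } i\text{ contains a frozen pixel}\iff i\text{ is a closed latch}. \tag{2}$$

The center of every cell is frozen, and every background pixel is connected to such a center through background of its own label.

**Gray values.** Put $D=4000N$. The background has gray value $6D$ for label 0 and $8D$ for label 1. Body pixels have gray value 0, except on the following ramps, where $d$ is the distance in pixels from the line of the passing tree (`h` in Fig. 1).

- At a crossing or key contact, the wire `v` has gray value $\max\{0,\,4D-dD/2\}$.
- At an input contact of $i$, the ending wire has gray value $\max\{0,\,D+i-(d-1)D/2\}$ for $d\ge1$.

Since $M\le N$, the ramps extend at most eight pixels from their lattice point and do not overlap. The edges now fall into three classes.

1. *Heavy edges* have gray difference at most $D/2$. They join pixels of one body, or background pixels with equal labels. They connect each body.
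2. The edges between the two bodies at an input contact of $i$ have difference $D+i\le3D/2$.
3. All remaining edges have difference at least $2D$.

For general $\rho$, replace every pixel by a $\rho\times\rho$ block, and extend the outer background to fill the $n\times n$ image. The pixels within distance $\rho$ of a given pixel meet exactly its own block and the eight neighboring blocks. Hence (2) and the statements about the background remain valid.

An input contact of $i$ has total weight

$$w_i=\gamma\,g(D+i),\qquad\gamma=\rho e^{-1/50}+2\rho e^{-1/25}\ge1.$$

There are at most $4N$ edges, and our choice of $D$ gives

$$\frac{w_{i+1}}{w_i}\le e^{-2D/2450}<\frac1{16},\qquad 4Ng(2D)\le\frac{w_M}2,\qquad e^{-1/25}g(D/2)>4Ng(D).$$

By the last inequality, a single heavy edge outweighs all edges of classes 2 and 3 together. The current labeling cuts no heavy edge, so no minimizer does. A minimizer therefore preserves the background and is constant on every body.

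On such labelings the cut has the form (1), with $R$ collecting the edges of class 3. By (2), the frozen pixels fix exactly the closed latches. Lemma 2 shows that the minimizer is unique and encodes the next state of the circuit. By induction, the updates simulate the circuit step for step.

An $n\times n$ image accommodates a counter with $\ell=\Omega(N/\rho^2)$ modules, and all gray values are integers in $[0,8D]$. Lemma 1(a) now gives (b). The construction takes polynomial time, so Lemma 1(b) gives (c). ∎

## Appendix B: Proof of Theorem 2

**Upper bound.** We combine the rank argument of [10] with the idea of reconstructing a solution from a short certificate, as in [11].

Describe a labeling by the indicator $\mathbf c\in\{0,1\}^m$ of its cut edges, and write $\mathbf w$ for the weight vector. The indicators that compete in an update depend only on $\mathbf c$. We discard the null set of weights for which two different edge sets have equal weight. The run is then determined by $\mathbf c_0$ and $\mathbf w$.

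Let $r=\lceil\sqrt N\rceil\ge2$. We claim that

$$\mathbb P\big(\text{some }2^r\text{ consecutive updates lower the cut by at most }\varepsilon\text{ in total}\big)\le(8^rm\phi\varepsilon)^r. \tag{3}$$

Let $\mathbf c_0,\dots,\mathbf c_{2^r}$ be such a run. These vectors are distinct, and an affine space of dimension $d$ contains at most $2^d$ binary vectors. The dimension of $\operatorname{span}\{\mathbf c_s-\mathbf c_0:s\le t\}$ therefore increases at least $r$ times. Let $t_1<\dots<t_r$ be the first $r$ such times, and put $\mathbf a_j=\mathbf c_{t_j}-\mathbf c_0$. Choose a set $E$ of $r$ edges such that the restrictions $\mathbf a_j|_E$ are linearly independent.

The *certificate* of the run consists of $\mathbf c_0$, the times $t_j$, the set $E$, and the restrictions $\mathbf c_{t_j}|_E$. The number of certificates is at most

$$2^N\cdot2^{r^2}\cdot m^r\cdot2^{r^2}\le(8^rm)^r.$$

Fix a certificate and the weights outside $E$. Let $Z$ be the set of $\mathbf w|_E$ that produce a run with this certificate and total decrease at most $\varepsilon$. Consider the map

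$$Y:Z\to[-\varepsilon,0]^r,\qquad Y(\mathbf w|_E)=(\langle\mathbf w,\mathbf a_j\rangle)_{j=1}^r,$$

in which the $\mathbf a_j$ depend on $\mathbf w$. We show that $Y$ is injective.

Let $\mathbf w$ and $\mathbf w'$ have the same image. Suppose that their runs agree up to time $t<t_r$, and let $\mathbf c,\mathbf c'$ be the next states. There are two cases.

- If $t+1$ is one of the $t_j$, then $\mathbf c-\mathbf c'$ vanishes on $E$, while $\mathbf w-\mathbf w'$ vanishes outside $E$.
- Otherwise, $\mathbf c-\mathbf c'$ lies in the span of the $\mathbf a_j$ with $t_j\le t$. These vectors are common to both runs and orthogonal to $\mathbf w-\mathbf w'$.

In both cases $\langle\mathbf w,\mathbf c-\mathbf c'\rangle=\langle\mathbf w',\mathbf c-\mathbf c'\rangle$. Since $\mathbf c$ and $\mathbf c'$ are the unique minimizers of $\mathbf w$ and $\mathbf w'$ over the same set, $\mathbf c=\mathbf c'$. By induction, both runs have the same $\mathbf a_1,\dots,\mathbf a_r$. The vector $\mathbf w-\mathbf w'$ is supported on $E$ and orthogonal to all of them, so it is zero.

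Split $Z$ into finitely many pieces according to the run. On each piece, $Y$ is affine with a nonsingular integer matrix and so does not reduce volume. Injectivity gives $\operatorname{vol}(Z)\le\varepsilon^r$. Each certificate thus has probability at most $(\phi\varepsilon)^r$, and (3) follows.

The cut is at most $m$. A run with $2^rJ$ updates therefore contains $2^r$ consecutive ones with total decrease at most $m/J$. With $B=8^rm^2\phi$, we obtain

$$\mathbb E\,T^*\le2^r\Big(1+\sum_{J\ge1}\min\{1,(B/J)^r\}\Big)\le2^r(1+2B)\le3\phi m^2 16^r.$$

**Lower bound.** Rescale the weights to be uniform on $[2,3]$. We use the following consequence of Lueker's work [12], which is Lemma 3.1 of [8] for this interval.

> There is $c_0>0$ such that, for large $L$ and independent $X_1,\dots,X_L$ uniform on $[2,3]$, the following holds with probability at least $1-2^{-c_0L}$. Every $\theta\in[-L/5,L/5]$ is within $2^{-c_0L}$ of some sum $\sum_l\pm X_l$.

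The idea of canceling noise through the labels of auxiliary neighbors is taken from [8].

*Tuned nodes.* To *tune* a node $v$, attach $L$ new neighbors to it, each with two private leaves that carry its label. The leaves are frozen. Their two edges weigh at least 4, more than the edge to $v$, so none of these nodes ever changes its label.

Up to a constant, the $L$ new edges at $v$ contribute $x_v\sum_l\pm X_l$ to the cut, with signs set by the initial labels. We can thus add any desired term $\theta_vx_v$ with bounded $\theta_v$, up to an error $2^{-c_0L}$. Both signs must occur in such a sum, so a tuned node is always free. We ignore the errors until the end of the proof.

*Connectors.* A *connector* is a tuned node with two further edges, of weights $a$ and $b$, to nodes with labels $p$ and $q$. Let $z$ be its label and $0<\eta\le1/16$ its *strength*. With the target $\theta=a+b-2\eta$, it contributes

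$$a|z-p|+b|z-q|+\theta z=ap+bq+2z\big(a(1-p)+b(1-q)-\eta\big).$$

The best choice is $z=p\wedge q$, with a margin of at least $2\eta$, and the minimum is

$$\eta|p-q|+(a-\eta)p+(b-\eta)q. \tag{4}$$

We call this an AND connector. It is an instance of the auxiliary-node representation of products [13]. Complementing all labels shows that the target $-\theta$ gives an OR connector. Its best choice is $z=p\vee q$, with the same margin. Up to a constant, its minimum is (4) with the signs of the two linear terms reversed. Edges of weight about 1 can thus produce arbitrarily weak couplings.

*The graph.* Take the counter of Lemma 1(a), which has $M=\Theta(\ell)$ elements, and put $\eta_0=16^{-M}/(4M)$.

- Each element $i$ becomes a tuned node with label $y_i$.
- For each entry $j$ of $\mathrm{In}(i)$, an AND connector of strength $16^{-i}$ joins $i$ and $j$.
- Each latch $i$ gets an untuned *lock node* with label $\lambda_i$, adjacent to $i$. One AND connector and one OR connector, both of strength $\eta_0$, join the lock node to $\kappa(i)$.

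Let $\beta_i,a_i,a_i'$ be the weights of the edges from the lock node to $i$, to the AND connector, and to the OR connector. Choose the target of node $i$ so that it cancels all linear terms in $y_i$ left by connectors. For a latch, let it also add $-(a_i-a_i')y_i$. All targets are bounded, because each element has boundedly many connections. After minimizing over the connectors, the cut is a constant plus

$$\sum_i16^{-i}\!\!\sum_{j\in\mathrm{In}(i)}\!|y_i-y_j|+\sum_{\text{latches }i}\!2\eta_0|\lambda_i-y_{\kappa(i)}|+\sum_{\text{latches }i}\!\Big(\beta_i|\lambda_i-y_i|+(a_i-a_i')(\lambda_i-y_i)\Big). \tag{5}$$

A term of the last sum is zero if $\lambda_i=y_i$. Otherwise it is at least 1, since $\beta_i\ge2$ and $|a_i-a_i'|\le1$. The first two sums are nonnegative and total less than $1/4$. When all $\lambda_i=y_i$, expression (5) has the form (1) with $w_i=16^{-i}$.

Start from the initial state of the counter, with $\lambda_i=y_i$ and all connectors at their best labels. In any labeling of this form, the neighbors of a lock node have the labels

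$$y_i,\qquad y_i\wedge y_{\kappa(i)},\qquad y_i\vee y_{\kappa(i)}.$$

The lock node is therefore frozen exactly when the latch is closed. Element nodes and connectors are free. By (5) and Lemma 2, the unique minimizer has the same form and encodes the next state of the counter. Every competitor is worse by at least $\eta_0$.

There are at most $6M$ tuned nodes. Take $L$ to be a large constant multiple of $M$, so that $12M\,2^{-c_0L}<\eta_0$. The tuning errors then cannot change any minimizer. All tunings succeed with probability at least $1-6M\,2^{-c_0L}\ge1-2^{-\ell}$, and in that case $T^*\ge2^\ell-1$. The graph has $O(\ell^2)$ nodes and edges. Choosing $\ell=\Theta(\sqrt N)$ and adding isolated nodes proves (b). ∎

## Appendix C: Proof of Theorem 3

Every replacement changes at least one label, and each node changes at most once per phase. This gives the bound $2N$. To show that the output is at rest, we adapt the monotone two-phase argument familiar from submodular games [14]. We use the inequality

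$$\operatorname{cut}(A)+\operatorname{cut}(S)\ge\operatorname{cut}(A\cup S)+\operatorname{cut}(A\cap S). \tag{6}$$

Call $S$ *stable* if removing a set of its free nodes never lowers the cut. The first phase ends with a stable set. We show that the second phase preserves stability.

Let $S$ be stable and let $S'\supseteq S$ replace it. Take $Q\subseteq S'\cap U(S')$ and put $A=S'\setminus Q$. Every node of $Q\cap S$ is within distance $\rho$ of a node outside $S'$, which also lies outside $S$. Hence $Q\cap S\subseteq U(S)$, and stability gives

$$\operatorname{cut}(A\cap S)=\operatorname{cut}(S\setminus Q)\ge\operatorname{cut}(S).$$

The set $A\cup S$ lies between $S$ and $S'$, so the optimality of $S'$ gives $\operatorname{cut}(A\cup S)\ge\operatorname{cut}(S')$. By (6), $\operatorname{cut}(A)\ge\operatorname{cut}(S')$. Thus $S'$ is stable.

The output $S$ is therefore stable, and adding free nodes cannot improve it either. If $A$ competes in its two-sided update, both $A\cup S$ and $A\cap S$ have cut at least $\operatorname{cut}(S)$. By (6), so does $A$. ∎
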